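# Pricing time-to-event contingent cash flows with latent borrower classes: The shortest window and a sharp efficiency bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing a consumer asset-backed security from its own history transfers the experience of older contracts to younger ones. The usual justification is that lifetime is independent of age at entry into the trust. We study the weaker assumption that independence holds only within each of $r$ unobserved classes, each with an arbitrary lifetime distribution and origination history. For a generic pool observed for $w$ months, all cash flows determined by the oldest entry age $m$ can be priced if $w\ge 2r-1$. If $w\le 2r-2$, even next month's expected terminations are not identified. Our main result is the local asymptotic minimax variance of the price, with the pool size tending to infinity before $m$. For smooth nondegenerate class profiles, bounded cash flows with a scaling limit, and $2r-1\le w=o(m)$, it equals

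$$\binom{4r-4}{2r-2}\binom{w+2r-2}{4r-3}^{-1}m^{4r-3}\,\{\mathcal I+o(1)\},$$

where $\mathcal I$ is an explicit integral. An explicit estimator attains this bound. When $\mathcal I>0$, the variance is therefore of order $m/w$ under independence and $(m/w)^5$ with two classes. For a survival claim we also prove a finite-sample lower bound with the same exponent.

## 1 Introduction

Consumer asset-backed securities (ABS) are a sizeable holding of life insurers, and asset-level disclosure allows them to be priced contract by contract. Lautier, Pozdnyakov and Yan (2023) give a method for doing so. They estimate discrete hazard rates from the left-truncated and right-censored records of a trust, prove asymptotic normality, and insert the estimates into an actuarial present value (APV).

In their setting every lease is watched over the same few calendar months, so the future of a young lease must be inferred from the recent past of older leases. This step rests on independence between lifetime and entry age, which their Section 4.3 singles out as indispensable. The simplest way for it to fail is a drift in the mix of borrowers: independence holds for each kind of borrower, but the kinds are not recorded. We ask how many such classes a given window can accommodate, and at what cost in precision.

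Dependent truncation has been treated through copulas (Chaieb et al., 2006) and observed covariates (Wang et al., 2024). The credit and cohort literature studies vintage effects (Forster and Sudjianto, 2013), selection in heterogeneous pools (Lesniewski, 2026), and the difficulty of learning a young cohort's own speed (Yin et al., 2026).

Mathematically, our problem is to complete a low-rank matrix from a noisy band. Exact completion is well understood (Woerdeman, 1993; Bishop and Yu, 2014). The closest statistical work is that of Descary and Panaretos (2019), who recover a finite-rank covariance from a band. Their squared error bound is of order $n^{-1}$ plus a discretization term, and it does not quantify the effect of the band's width. If all classes have constant hazards and all cohorts enter with the same mix, our model reduces to a finite mixture of geometric distributions. The count $2r-1$ is then familiar from binomial mixtures (Teicher, 1963), and moment matching gives lower bounds (Heinrich and Kahn, 2018; Wu and Yang, 2020). The general model has of order $rm$ parameters.

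We make two contributions. The first is the exact identification threshold (Theorem 3.1). Its positive half uses the standard completion argument, and its negative half holds at every nondegenerate pool. The second and main contribution is the efficiency bound for short windows, with its exact constant and an estimator that attains it (Theorem 4.1). We know of no earlier determination of this bound or its order for $r\ge2$.

Section 2 sets up the model and Section 3 treats identification and estimation. Section 4 contains the pricing bounds, Section 5 a numerical example, and Section 6 concluding remarks. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Left-truncation and right-censoring

We use the sampling scheme of Lautier et al. (2023), with ages counted so that the entry age $Y$ lies in $\{1,\dots,m\}$. The lifetime $X$ lies in $\{1,\dots,\omega\}$. The trust holds $n$ independent draws of $(X,Y)$ given $X\ge Y$, each censored at $C=Y+\tau$. The observation window has $w=\tau+1$ months. The record of a lease is equivalent to $(Y,J)$, where $J=\min(X-Y,w)$.

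We call the array

$$M(y,x)=\Pr(Y=y,\ X\ge x\mid X\ge Y),\qquad x\ge y,$$

the *pool*. Its entries with $x-y=j$ form *diagonal* $j$. The distribution of $(Y,J)$ is

$$q(y,j)=M(y,y+j)-M(y,y+j+1)\quad(0\le j<w),\qquad q(y,w)=M(y,y+w).$$

Knowing the distribution of the data is thus the same as knowing diagonals $0,\dots,w$.

### 2.2 Latent classes

Suppose that, before truncation, $X$ and $Y$ are independent given an unobserved label with $r$ values. Equivalently,

$$M(y,x)=g(y)^\top S(x)=\sum_{k=1}^r g_k(y)S_k(x),\qquad \sum_yM(y,y)=1,\tag{1}$$

where $g_k\ge0$, and $S_k\ge0$ is nonincreasing. Let $\mathcal M_r$ be the set of such pools. The model of Lautier et al. (2023) is $\mathcal M_1$. We assume throughout that $m\ge r$ and $\omega\ge m+\max(w,2r-1)$.

A pool is *regular* if it has a representation (1) such that:

- all $g_k$ and $S_k$ are positive, and each $S_k$ is strictly decreasing;
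- any $r$ consecutive vectors $g(y)$ are linearly independent, as are any $r$ consecutive vectors $S(x)$.

These conditions hold on an open dense set of parameters.

## 3 Estimation

Let $x-y\ge2r$ and $x\le m$. By (1),

$$\det\big[M(y+a,x-b)\big]_{a,b=0}^{r}=0.\tag{2}$$

In a regular pool, the cofactor of $M(y,x)$ is a product of two nonzero determinants. Hence (2) expresses $M(y,x)$ as a rational function of the preceding $2r$ diagonals. Fewer diagonals never suffice.

**Theorem 3.1 (Identification).** *Let $M\in\mathcal M_r$ be regular.*

*(i) If $w\ge2r-1$, every $M'\in\mathcal M_r$ with the same data distribution agrees with $M$ for all $1\le y\le x\le m$.*

*(ii) If $w\le2r-2$, then for all sufficiently small real $z_1,\dots,z_m$ there is a regular $M'\in\mathcal M_r$ with the same data distribution and*

$$M'(y,y+w+1)=M(y,y+w+1)+z_y,\qquad 1\le y\le m.$$

Now suppose that $w\ge2r-1$, and write $d=2r-2$. Let $\hat M$ be the empirical version of $M$ on diagonals $0,\dots,w$. For $0\le i\le w-1-d$, form $\hat M^{(i)}$ by keeping diagonals $i,\dots,i+2r-1$ of $\hat M$ and computing all later entries with $x\le m$ from (2). On diagonals $w$ and beyond, our estimator is

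$$\tilde M=\sum_{i=0}^{w-1-d}p_i\hat M^{(i)},\qquad p_i=\binom{i+d}{d}\binom{w-1-i}{d}\Big/\binom{w+d}{2d+1}.\tag{3}$$

The weights sum to one by Vandermonde's identity. By the delta method, $\tilde M$ is consistent and asymptotically normal at every regular pool. For $r=1$, it averages $w$ product-limit projections, one from each observed month.

## 4 Cash flow model

### 4.1 Pricing model

Let the present value of a lease with entry age $y$ be $\sum_{x=y+w}^m c(y,x)\mathbf 1_{X\ge x}$, where $\sum_x|c(y,x)|\le\bar c$. Set $c=0$ outside this range. This form covers the monthly payments and residuals of Lautier et al. (2023), averaged over known delay and residual distributions, when contract terms depend only on the cohort and the value depends on $X$ only through $\min(X,m)$. The expected APV per lease is

$$\pi(M)=\sum_{y,x}c(y,x)M(y,x).$$

We estimate it by $\hat\pi=\pi(\tilde M)$, clipped to $[-\bar c-1,\bar c+1]$ and set to zero if a cofactor vanishes. Let $\sigma^2(M)$ be the variance of the normal limit of $\sqrt n\{\hat\pi-\pi(M)\}$. The benchmark is the local asymptotic minimax variance

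$$V(M)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\tilde\pi}\ \sup_{M'\in\mathcal M_r,\ \|M'-M\|_\infty<\delta}n\,\mathbf E_{M'}\{\tilde\pi-\pi(M')\}^2,$$

where the infimum is over all estimators.

### 4.2 The efficiency bound

We evaluate $V$ as $m\to\infty$ under two assumptions.

**(A)** The functions $\bar g_k,\bar S_k$, $1\le k\le r$, are positive and infinitely differentiable on an open interval containing $[0,1]$. On that interval $\bar S_k'<0$, and the Wronskians of $(\bar g_k)$ and of $(\bar S_k)$ do not vanish. Also $\int_0^1\bar g^\top\bar S=1$. The pool is

$$M_m(y,x)=Z_m^{-1}\,\bar g(y/m)^\top\bar S(x/m),$$

where $Z_m\sim m$ is the normalizing constant and $\omega=m+w$.

**(B)** The cash flows $c=c_m$ have a common bound $\bar c$, and the signed measures $\nu_m=m^{-1}\sum_{y,x}c_m(y,x)\delta_{(y/m,x/m)}$ converge weakly to some $\nu$.

By (A), for each $u$ there is a unique linear combination $\bar G(\cdot,u)$ of the $\bar g_k$, and a unique linear combination $\bar H(u,\cdot)$ of the $\bar S_k$, with

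$$\bar G(s,u)=\frac{(u-s)^{r-1}}{(r-1)!}+O(|u-s|^r),\qquad \bar H(u,t)=\frac{(t-u)^{r-1}}{(r-1)!}+O(|t-u|^r).$$

Define

$$\mu(u)=-\bar g(u)^\top\bar S'(u),\qquad K(u)=\int_{s\le u\le t}\bar G(s,u)\bar H(u,t)\,\nu(ds,dt),$$

and

$$\gamma=\gamma_{r,w}=\binom{4r-4}{2r-2}\Big/\binom{w+2r-2}{4r-3}.$$

**Theorem 4.1 (Sharp efficiency bound).** *Fix $r\ge1$ and assume (A) and (B). Let $w=w_m$ satisfy $w\ge2r-1$ and $w/m\to0$. Then $M_m$ is regular for large $m$, and*

$$\lim_{m\to\infty}\frac{V(M_m)}{\gamma_{r,w}\,m^{4r-3}}=\lim_{m\to\infty}\frac{\sigma^2(M_m)}{\gamma_{r,w}\,m^{4r-3}}=\int_0^1\mu(u)K(u)^2\,du=:\mathcal I.$$

The normalization is of order $(m/w)^{4r-3}$. The binomial coefficient in the denominator of $\gamma_{r,w}$ vanishes exactly when $w\le2r-2$, in agreement with Theorem 3.1.

The exponent has a simple interpretation. Across a short window, a smooth perturbation of an $r$-class pool looks like a polynomial of degree $2r-1$ in time since entry. Its leading coefficient governs the distant future. The data reveal this coefficient only through the $d$th difference of the monthly terminations, and $\gamma$ is the least-squares variance of that difference from $w$ observations of unit variance.

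**Remark (Weak dependence).** Take $\bar g_k(s)\propto\bar g_0(s)e^{a_ks}$ and $\bar S_k(t)=\bar S_0(t)e^{-b_kt}$, with distinct $a_k$ and distinct $b_k\ge0$. Here $\bar g_0,\bar S_0$ are smooth and positive, and $\bar S_0'<0$. Then (A) holds. The function $\bar G(s,u)$ is $\bar g_0(s)/\bar g_0(u)$ times the divided difference of $z\mapsto e^{z(u-s)}$ at $-a_1,\dots,-a_r$. Thus

$$\bar G(s,u)=\frac{\bar g_0(s)}{\bar g_0(u)}\,e^{\zeta(u-s)}\,\frac{(u-s)^{r-1}}{(r-1)!}\quad\text{for some }|\zeta|\le\max_k|a_k|,$$

and likewise for $\bar H$. Suppose that $\nu\ge0$ and $\nu\{s<t\}>0$, as for a survival claim with horizon proportional to $m$. Then $\mathcal I>0$, and $\mathcal I$ has a positive limit as all $a_k,b_k\to0$. The cost of latent classes therefore persists arbitrarily close to independence.

### 4.3 A finite-sample bound

The same exponent appears without any limit, even if the class hazards are known to be constant. Consider the claim that pays one unit for each lease surviving $\kappa$ months beyond the window. With $T=w+\kappa$, its undiscounted price per lease is $\pi_T(M)=\sum_yM(y,y+T)$.

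**Theorem 4.2.** *For each $r\ge1$ there is $c_r>0$ with the following property. Let $n,w,\kappa\ge1$, $T\ge2r-1$ and $\omega\ge m+T$. There are two regular pools $M^\pm\in\mathcal M_r$, with uniform entry ages and constant class hazards below age $\omega$, such that every estimator satisfies*

$$\max_\pm\ \mathbf E_{M^\pm}\{\tilde\pi-\pi_T(M^\pm)\}^2\ \ge\ c_r\min\Big\{1,\ \frac1n\Big(\frac Tw\Big)^{4r-3}\Big\}.$$

### 4.4 Remarks on assumptions and generalizations

Regularity cannot simply be dropped. If $g_1$ vanishes beyond $y_0$, then $S_1(x)$ does not affect the data for $x>y_0+w$.

Theorem 4.1 is unchanged if the target is the realized present value per lease, or the APV per lease given which leases are still active. Each is an average of $n$ independent variables bounded by $\bar c$ with mean $\pi$. So $\sqrt V$ and $\sigma$ change by at most $\bar c$.

The attainment in Theorem 4.1 is asymptotic, with $r$ known and $n\to\infty$ first. The cofactors in (2) can be small, so very large pools may be needed for $\hat\pi$ to approach the bound. We do not prove a finite-sample upper bound.

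## 5 Application

The main application of Lautier et al. (2023) has $n=29{,}845$ leases. Its shortest window is $w=6$, used for horizons up to $\kappa=22$. By Theorem 3.1, six months suffice for three regular classes but not for four. Extending the window from six to twelve months divides $\gamma_{r,w}$ by $2$, $35.75$ and $1144$ for $r=1,2,3$, respectively.

For a finite-sample illustration, we take these values of $n,w,\kappa$ and two hypothetical pools of the kind used in Theorem 4.2. They are not fitted to the lease data. In every cohort of $M^+$, a quarter of the entrants have monthly hazard $1\%$ and the rest $9\%$. In $M^-$, three quarters have hazard $5\%$ and the rest $13\%$.

| Event | $M^+$ | $M^-$ |
|---|---|---|
| Terminates in month 1 | 0.070000 | 0.070000 |
| Terminates in month 2 | 0.063900 | 0.063900 |
| Terminates in month 3 | 0.058347 | 0.058443 |
| Terminates in month 4 | 0.053292 | 0.053553 |
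| Terminates in month 5 | 0.048690 | 0.049163 |
| Terminates in month 6 | 0.044500 | 0.045215 |
| Survives the window | 0.661272 | 0.659725 |
| Survives through month 28 | 0.2422 | 0.1834 |

The chi-square divergence between the two distributions of a record satisfies $n\chi^2<0.64$. By inequality (9) below, every estimator of the last row has root mean squared error above $0.024$ in one of the pools. The standard deviation of the realized surviving fraction is below $0.0025$ in both.

## 6 Conclusion

For regular pools, independence between lifetime and entry age can be weakened to independence within $\lfloor(w+1)/2\rfloor$ latent classes, and no more. Under the assumptions of Theorem 4.1 with $\mathcal I>0$, each additional class multiplies the best possible variance by a factor of order $(m/w)^4$. Recorded labels would allow the case $r=1$ to be applied class by class, so the result also measures the value of disclosing them. An estimator that approaches the bound at moderate pool sizes remains to be found.

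## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

We first show that the first $2r$ diagonals can be moved freely.

**Lemma 1.** *Let $(g,S)$ be a regular representation of $M$. For every sufficiently small array $z$ on diagonals $0,\dots,2r-1$, there are $(g^z,S^z)$ with $g^z(y)^\top S^z(x)=M(y,x)+z(y,x)$ on those diagonals. They tend to $(g,S)$ as $z\to0$.*

*Proof.* Put $S^z(x)=S(x)$ for $x\le r$. For $y=1,\dots,m$ in turn, perform two steps.

1. Solve for $g^z(y)$ from the $r$ equations in row $y$ on diagonals $0,\dots,r-1$. These involve only $S^z(y),\dots,S^z(y+r-1)$.
2. Solve for $S^z(y+r)$ from the equations in column $y+r$ on diagonals $r,\dots,2r-1$. These involve only those rows among $y-r+1,\dots,y$ that exist.

Then treat each remaining column as in step 2. Every equation is used exactly once. Each step is a linear system with at most $r$ equations, whose coefficient vectors are independent at $z=0$. Choose the solution nearest to the unperturbed vector. By induction, it exists and is continuous for $z$ near $0$. ∎

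*Proof of Theorem 3.1.* For (i), the pools agree on diagonals $0,\dots,2r-1$, and both satisfy (2). Suppose they agree, for ages at most $m$, on all diagonals before $x-y$. Then the cofactor of the $(y,x)$ entry is the same nonzero number for both, so they agree at $(y,x)$. Induction completes the argument.

For (ii), note that $w+1\le2r-1$. Apply Lemma 1 with $z$ supported on diagonal $w+1$. Diagonals $0,\dots,w$ are unchanged, and hence so are the normalization and the data distribution. Regularity is an open condition, so it is preserved. ∎

### A.2 Proof of Theorem 4.1

Write $h=1/m$ and $R=m/w\to\infty$, and let $\Delta$ be the forward difference. Put $g(y)=\bar g(yh)$ and $S(x)=\bar S(xh)$, so that $M=M_m=g^\top S/Z_m$. Implied constants do not depend on $m$, $w$ or the ages. By (A), uniformly in $y$ and $j<w$,

$$q(y,j)=m^{-2}\{\mu(yh)+o(1)\},\qquad q(y,w)\asymp m^{-1}.\tag{4}$$

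The measures $|\nu_m|$ have mass at most $\bar c$. It therefore suffices to prove the theorem along subsequences on which they converge weakly, say to $\nu^*$. Call $u\in(0,1)$ *good* if the lines $s=u$ and $t=u$ are $\nu^*$-null. All but countably many $u$ are good.

We need three lemmas. Let $p(i)$ be the polynomial in $i$ given by the formula in (3), and set $p_i=0$ outside $0\le i\le w-1-d$. Define

$$Q(j)=\Delta^dp(j-d),\qquad F(j)=\sum_ip_i\mathbf 1_{j\le i+d+1}.$$

Up to scale, $Q$ is the discrete Chebyshev polynomial of degree $d$ (Szegő, 1975, Section 2.8).

**Lemma 2.**

*(i) $\sum_{j=0}^{w-1}Q(j)^2=\gamma\asymp w^{-2d-1}$, and $Q^{(s)}=O(w^{-d-1-s})$ on $[0,w]$.*

*(ii) $\Delta^sF(j)=O(w^{-s})$ for $0\le s\le d+1$ and $0\le j\le w$.*

*(iii) For $0\le j<w$, $\sum_{l=0}^j\Delta^{d+2}F(l)=-Q(j)$ and $\sum_{l=0}^j|\Delta^{d+2}F(l)|=O(w^{-d-1})$.*

*Proof.* The polynomial $p$ vanishes at $-d,\dots,-1$ and at $w-d,\dots,w-1$. Hence $p(i)=p_i$ for $-d\le i\le w-1$. Since $d$ is even, summation by parts gives

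$$\sum_{j<w}Q(j)^2=\sum_ip_i\,\Delta^dQ(i).$$

The constant $\Delta^dQ$ is $(2d)!$ times the leading coefficient of $p$, which gives $\binom{2d}{d}/\binom{w+d}{2d+1}=\gamma$. On $[-d,w]$, $p$ is a product of $2d$ linear factors of size $O(w)$ divided by a number of order $w^{2d+1}$. So $p^{(s)}=O(w^{-1-s})$ there, and (i) follows.

Next, $0\le F\le1$ and $\Delta F(j)=-p_{j-d-1}$. For $1\le s\le d+1$ it follows that $\Delta^sF(0)=0$, and that $\Delta^sF(j)=-\Delta^{s-1}p(j-d-1)$ for $1\le j\le w$. This gives (ii). It also gives $\Delta^{d+1}F(j+1)=-Q(j)$, which with (i) yields (iii). ∎

**Lemma 3.** *For large $m$, any $r$ consecutive $g(y)$ are independent, and there are coefficients $\alpha_a(y)$, $0\le a\le r$, with $\alpha_r=(-1)^r$ and $\sum_a\alpha_a(y)g(y+a)=0$. The upper triangular $m\times m$ matrix $A$ with $A_{y,y+a}=\alpha_a(y)$ has an inverse $G$, and*

$$G(y_0,y)=m^{r-1}\{\bar G(y_0h,yh)+O(h)\}\mathbf 1_{y_0\le y}.$$

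*Put $G(y_0,y)=0$ for $y<1$, and*

$$G_e(y_0,y)=\sum_a\binom ae\alpha_a(y-a)G(y_0,y-a).$$

*Then $G_0=\mathbf 1_{y_0=y}$, $G_r=(-1)^rG(y_0,y-r)$, and $G_e=O(m^{e-1})$ for $1\le e\le r$.*

*Proof.* With $u=yh$,

$$h^{-l}(-\Delta)^lg(y)=(-1)^l\int_{[0,1]^l}\bar g^{(l)}\big(u+h(t_1+\dots+t_l)\big)\,dt.$$

This is smooth in $(u,h)$, including at $h=0$. Let $N(u,h)$ be the matrix with these columns for $0\le l<r$. By the Wronskian condition, $N$ is invertible for small $h$, uniformly for $u$ near $[0,1]$. This proves the independence.

Expressing the vector with $l=r$ in terms of these columns gives smooth functions $\eta_l(u,h)$, with $\eta_r=1$, such that $\sum_{l=0}^rh^{r-l}\eta_l(-\Delta)^lg(y)=0$. Take

$$\alpha_a(y)=(-1)^a\sum_l\binom la h^{r-l}\eta_l(yh,h).$$

In particular $\alpha_0=1+O(h)$, and $\alpha_0$ is smooth in $(u,h)$.

Now define the smooth function

$$\mathcal G(s,u,h)=\alpha_0^{-1}\,(h^{r-1},\dots,h,1)\,N(u,h)^{-1}\bar g(s).$$

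At $h=0$ it equals $\bar G(s,u)$. As a function of $y_0$, $m^{r-1}\mathcal G(y_0h,yh,h)$ is the combination of the $g_k(y_0)$ that takes the values $1/\alpha_0(y),0,\dots,0$ at $y,\dots,y+r-1$. Multiplying it by $\mathbf 1_{y_0\le y}$ therefore gives a matrix $G$ with $AG=I$. The formula for $G_0$ says that $GA=I$, and the formula for $G_r$ is immediate.

Let $e\ge1$. If $y_0\ge y$, then $G_e=0$. If $y_0<y$, then $y_0\le y-a+r-1$ for all $a\le r$, so the indicator may be omitted from $G(y_0,y-a)$. Thus

$$G_e(y_0,y)=m^{r-1}\sum_{l\ge e}h^{r-l}\binom le\sum_a(-1)^a\binom{l-e}{a-e}\,\eta_l\big((y-a)h,h\big)\,\mathcal G\big(y_0h,(y-a)h,h\big).$$

The inner sum is a difference of order $l-e$ of a smooth function, so it is $O(h^{l-e})$. Hence $G_e=O(m^{e-1})$. ∎

Reversing the direction of age gives the same statements for $S$. In particular, $M_m$ is regular for large $m$. There are coefficients with $\sum_b\beta_b(x)S(x-b)=0$ and a lower triangular matrix $B$ with $B_{x,x-b}=\beta_b(x)$. The matrix $H=(B^\top)^{-1}$ satisfies

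$$H(x,x_0)=m^{r-1}\{\bar H(xh,x_0h)+O(h)\}\mathbf 1_{x\le x_0}.$$

Put $H(x,x_0)=0$ for $x>m$. The arrays $H_f(x,x_0)=\sum_b\binom bf\beta_b(x+b)H(x+b,x_0)$ satisfy the analogues of the statements about $G_e$. Define

$$W(y,x)=\sum_{y_0,x_0}c(y_0,x_0)G(y_0,y)H(x,x_0),$$

and define $W_{ef}$ in the same way from $G_e$ and $H_f$. Then $W_{00}=c$, $W_{rr}(y,x)=W(y-r,x+r)$, and $W=O(m^{d+1})$. If $u$ is good,

$$m^{-d-1}W(y,x)\to K(u)\quad\text{whenever }yh\to u\text{ and }xh\to u.\tag{5}$$

Indeed, the left side is an integral against $\nu_m$. Its integrand is bounded, and converges to that of $K(u)$ uniformly outside any neighborhood of the two $\nu^*$-null lines.

Let $\Phi$ be the rational map from diagonals $0,\dots,w$ to the unclipped estimate, and let $\Phi'(y,x)$ be its partial derivatives at $M$. A record $(y,j)$ contributes to the entries $(y,y),\dots,(y,y+j)$ of $\hat M$. Hence

$$\sigma^2(M)=\operatorname{Var}\psi(Y,J),\qquad\text{where }\psi(y,j)=\sum_{l=0}^j\Phi'(y,y+l).$$

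We compute $\psi$ by a discrete form of Riemann's method for hyperbolic equations.

**Lemma 4.** *We have $\mathbf E\psi(Y,J)=\pi(M)$, $\psi(y,j)=O(R^{d+1})$ for $j<w$, and $\psi(y,w)=O(R^d)$. For good $u$,*

$$\max_{j<w}\big|\psi(\lceil mu\rceil,j)+m^{d+1}K(u)Q(j)\big|=o(R^{d+1}).$$

*Proof.* Fix $i$ and perturb diagonals $i,\dots,i+d+1$. Let $U$ be the derivative of the $i$th completed array on the part of $\{1,\dots,m\}^2$ with $x-y\ge i$, and zero on the rest of the square. Then

$$(AUB^\top)(y,x)=\sum_{a,b}\alpha_a(y)\beta_b(x)U(y+a,x-b).$$

This vanishes trivially when $x-y<i$. It also vanishes when $x-y\ge i+2r$. To see this, note that at $M$ the matrix in (2) has rank $r$, with left and right null vectors $\alpha(y)$ and $\beta(x)$. Its adjugate is therefore a nonzero multiple of $\beta(x)\alpha(y)^\top$, and differentiating (2) gives the claim.

Since $U=G(AUB^\top)H$, we obtain

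$$\sum cU=\sum_{x-y\le i+d+1}W(y,x)\,(AUB^\top)(y,x).$$

The coefficient of $U(y,x)$ on the right is

$$\sum_{a,b}\alpha_a(y-a)\beta_b(x+b)W(y-a,x+b)\,\mathbf 1_{x-y+a+b\le i+d+1}.$$

It is zero if $x-y>i+d+1$ or $x>m$. If $0\le x-y<i$, it equals $W_{00}(y,x)=c(y,x)=0$. So on every observed diagonal it is the partial derivative of the $i$th price.

Averaging with the weights $p_i$ replaces the indicator by $F(x-y+a+b)$. Newton's formula $F(l+a+b)=\sum_{e,f}\binom ae\binom bf\Delta^{e+f}F(l)$ then gives

$$\psi(y,j)=\sum_{e,f=0}^r\ \sum_{l=0}^jW_{ef}(y,y+l)\,\Delta^{e+f}F(l).\tag{6}$$

Let $j<w$. We treat the terms of (6) by cases, taking $y=\lceil mu\rceil$ with $u$ good in each limit.

*Case 1: $e=f=r$.* By Lemma 2(iii), the term is $O(R^{d+1})$. By (5), it equals $-m^{d+1}K(u)Q(j)+o(R^{d+1})$, uniformly in $j$.

*Case 2: $f\ge1$ and $e+f\le d+1$.* Lemma 3 gives $W_{ef}=O(m^{e+f-1})$. For $e=0$ this uses the bound $\bar c$ on a single row of $c$. By Lemma 2(ii), the term is $O(R^{e+f-1})=O(R^d)$.

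*Case 3: $f=0$ and $e\ge1$.* Here $|W_{e0}(y,x)|\le Cm^{e-1}\sum_{y_0}|c(y_0,x)|$. The term is therefore at most $CR^e$ times the $|\nu_m|$-mass of the strip $yh\le t\le(y+w)h$. This mass is bounded, and tends to zero because $u$ is good. Also $e\le r\le d+1$.

*Case 4: $e=f=0$.* The term is zero, since $c$ vanishes on diagonals below $w$.

This proves the statements for $j<w$. Finally, rescaling row $y$ of $M$ preserves (2), so $\Phi$ returns the exact price of the rescaled array. Differentiating in the scale factor gives

$$\sum_{j=0}^w\psi(y,j)q(y,j)=\sum_xc(y,x)M(y,x).$$

Summing over $y$ gives the mean. By (4), the same identity gives $\psi(y,w)=O(1+R^{-1}R^{d+1})=O(R^d)$. ∎

*Proof of Theorem 4.1.* **Upper bound.** By (4), Lemmas 2 and 4, and dominated convergence,

$$\sigma^2(M)=\gamma m^{2d+1}\mathcal I+o(R^{2d+1}).$$

Here $2d+1=4r-3$ and $\gamma m^{2d+1}\asymp R^{2d+1}$, which gives the limit for $\sigma^2$.

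For fixed $m$, $\Phi$ is smooth near $M$, and $\Phi(M')=\pi(M')$ for all $M'\in\mathcal M_r$ near $M$. The estimator is bounded. Uniformly in $M'$, we have $\mathbf E_{M'}\|\hat M-M'\|^4=O(n^{-2})$ on the observed diagonals. Taylor's theorem thus gives $n\mathbf E_{M'}\{\hat\pi-\pi(M')\}^2\to\sigma^2(M')$ uniformly near $M$. Since $\sigma^2$ is continuous, $V(M)\le\sigma^2(M)$.

**Lower bound.** We construct a nearly least favorable path in $\mathcal M_r$. Fix a nonzero polynomial $\theta$. We claim that for $0\le l\le2r-1$ there is a smooth function of the form $U_l(s,t)=a(s)^\top\bar S(t)+\bar g(s)^\top b(t)$ with

$$U_l(s,t)=\theta(s)(t-s)^l+O(|t-s|^{l+1}).\tag{7}$$

For $l=0$, take $\theta(s)\bar S_1(t)/\bar S_1(s)$. Otherwise write $l=e+f+1$ with $0\le e,f<r$. The Wronskian conditions give smooth vectors $v(u),\tilde v(u)$ with

$$v(u)^\top\bar g(s)=\frac{(u-s)^e}{e!}+O(|u-s|^r),\qquad \tilde v(u)^\top\bar S(t)=\frac{(t-u)^f}{f!}+O(|t-u|^r).$$

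Set

$$U_l(s,t)=l!\;\bar g(s)^\top\Big\{\int_s^t\theta(u)\,v(u)\tilde v(u)^\top du\Big\}\bar S(t).$$

Writing $\int_s^t=\int_0^t-\int_0^s$ shows that $U_l$ has the required form, and the beta integral gives (7). The remainder in (7) is smooth, so its $t$-derivative is $O(|t-s|^l)$.

Let $P(j)=\sum_{l=0}^{d+1}P_lj^l$ be the polynomial with $P(j)-P(j+1)=Q(j)$ and $P(w)=0$. By Lemma 2(i), the coefficient of $j^s$ in $Q$ is $O(w^{-d-1-s})$. Summing monomial by monomial gives $P_l=O(w^{-d-l})$. Put

$$U(y,x)=\sum_{l=0}^{d+1}P_l\,m^l\,U_l(yh,xh).$$

Then $U=(\dot g^\top S+g^\top\dot S)/Z_m$ for some sequences $\dot g(y)$ and $\dot S(x)$. Let $M^t$ be $(g+t\dot g)^\top(S+t\dot S)$, normalized as in (1). By regularity, $M^t\in\mathcal M_r$ for small $|t|$.

Form $z(y,j)$ from $U$ as $q(y,j)$ is formed from $M$. By (7) and the bound on its derivative,

$$z(y,j)=\theta(yh)Q(j)+O(w^{-d-1}/R)\quad(j<w),\qquad z(y,w)=O(w^{-d}/R).$$

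At $t=0$, the derivative of the record probabilities is $z-\bar zq$, where $\bar z=\sum z=O(mw^{-d})$. Let $I(t)$ be the Fisher information of one record and let $\pi(t)=\pi(M^t)=\Phi(M^t)$. By (4), Lemmas 2 and 4, and dominated convergence,

$$\begin{aligned}I(0)&=\sum z^2/q-\bar z^2=\gamma m^3\Big\{\int_0^1\theta^2/\mu+o(1)\Big\},\\ \pi'(0)&=\sum\psi z-\bar z\,\pi(M)=-\gamma m^{d+2}\Big\{\int_0^1\theta K+o(1)\Big\}.\end{aligned}\tag{8}$$

In both lines, the cells $j=w$ and the term in $\bar z$ contribute $O(1/R)$ inside the braces.

We now use the van Trees inequality (Gill and Levit, 1995). For a smooth family of positive probability vectors, a smooth target $\pi(t)$, and a smooth prior density $\varrho$ on $[-\epsilon,\epsilon]$ that vanishes at the endpoints and has finite Fisher information $I_\varrho$, every estimator satisfies

$$\int\mathbf E_t\{\tilde\pi-\pi(t)\}^2\varrho(t)\,dt\ \ge\ \frac{(\int\pi'\varrho)^2}{n\int I\varrho+I_\varrho}.$$

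Letting $n\to\infty$ and then $\epsilon\to0$ gives $V(M)\ge\pi'(0)^2/I(0)$. By (8),

$$\liminf_{m\to\infty}\frac{V(M_m)}{\gamma m^{2d+1}}\ \ge\ \frac{(\int_0^1\theta K)^2}{\int_0^1\theta^2/\mu}.$$

If $\mathcal I>0$, let the polynomials $\theta$ tend to $\mu K$ in $L^2$. The right side tends to $\mathcal I$. If $\mathcal I=0$, the upper bound already proves the theorem. ∎

### A.3 Proof of Theorem 4.2

We use moment matching and a standard two-point argument. Let $\chi^2$ be the chi-square divergence of one record under $M^+$ from one under $M^-$, and let $\mathcal R$ be the larger of the two mean squared errors. Write $\pi^\pm=\pi_T(M^\pm)$. By the Cauchy–Schwarz inequality,

$$|\pi^+-\pi^-|\le\mathbf E_{M^+}|\tilde\pi-\pi^+|+\mathbf E_{M^+}|\tilde\pi-\pi^-|\le\sqrt{\mathcal R}\,\{1+(1+\chi^2)^{n/2}\}.\tag{9}$$

Put $D=d+1=2r-1$. For $0<\eta\le1$, let

$$\delta=\frac{\eta}{2DT},\qquad \rho_l=1-\frac1{2T}-l\delta\quad(0\le l\le D),$$

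and define

$$M^+(y,x)=\frac{2^{-d}}m\sum_{l\text{ even}}\binom Dl\rho_l^{\,x-y},\qquad M^-(y,x)=\frac{2^{-d}}m\sum_{l\text{ odd}}\binom Dl\rho_l^{\,x-y}.$$

Each pool has $r$ classes and is regular, since the relevant determinants are of Vandermonde type. Because $T\ge2$ and $\rho_l\ge1-1/T$, we have $\rho_l^T\ge1/4$. Given $Y$, each termination month in the window therefore has probability at least $1/(8T)$, and surviving the window has probability at least $1/4$.

For any polynomial $f$, there is $\zeta\in[\rho_D,\rho_0]$ with

$$\sum_l(-1)^l\binom Dlf(\rho_l)=\delta^Df^{(D)}(\zeta).$$

Let $(j)_k$ denote the falling factorial. For $f(\rho)=\rho^j(1-\rho)$ with $j<w$,

$$|f^{(D)}(\zeta)|=\big|(j)_D\zeta^{j-D}(1-\zeta)-D(j)_d\zeta^{j-d}\big|\le Dw^d,$$

since both terms lie in $[0,Dw^d]$. For $f(\rho)=\rho^w$, we have $|f^{(D)}(\zeta)|\le w^D$. Hence

$$\chi^2\le\delta^{2D}\big(8TD^2w^{2d+1}+4w^{2d+2}\big)\le12D^2\delta^{2D}Tw^{2d+1}\le3\eta^{2D}(w/T)^{2d+1}.$$

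Taking $f(\rho)=\rho^T$ and using $(T)_D\ge(T/e)^D$ for $T\ge D$ gives

$$\pi^+-\pi^-\ge2^{-d-2}\Big(\frac{\eta}{2eD}\Big)^D.$$

Choose $\eta^{2D}=\min\{1,(T/w)^{2d+1}/(3n)\}$. Then $n\chi^2\le1$, and (9) gives $\mathcal R\ge(\pi^+-\pi^-)^2/8$. The theorem follows with $c_r=4^{-d-2}(2eD)^{-2D}/24$. ∎
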